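# Easy to Estimate, Hard to Linearize: The Information Loss of All Feature Maps from Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2021a) proposed to store one set of quantized random projections (QRP) and to extract Gaussian kernel features from it for any tuning parameter $\gamma$. Their features are biased, and they attribute the bias to information loss. Yet the kernel value of a pair of samples can be estimated from the same codes to any accuracy, with a number of projections independent of the dimension. It is therefore natural to ask whether a better feature map could remove the bias.

We answer this question for all feature maps, including those that process the codes jointly and use the projection matrix. With $k$ projections in dimension $d\ge 10$, a $b$-bit Lloyd-Max quantizer and $\gamma\ge1$, the smallest bias of bounded features is, up to absolute constants, $\min\{1,\ \gamma^2 4^{-b}(1+k/d)^{-2}\}$. Thus the bias has a floor that lasts until the sketch is longer than the data vector. No $b$-bit quantizer with interval cells removes the floor, and the linear kernel has one too. The lower bound is proved with a vector field, built from the logarithmic barrier, that is tangent to every quantization boundary.

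## 1 Introduction

For two normalized data vectors $x,y\in\mathbb S^{d-1}$ with $\rho=x^Ty$, the Gaussian kernel is
$$K(\rho)=e^{-\gamma^2\|x-y\|^2/2}=e^{-\gamma^2(1-\rho)}.\tag{1}$$
Random Fourier features (RFF) (Rahimi and Recht, 2007) *linearize* this kernel. Each sample is mapped to its own feature vector, and inner products of these vectors approximate $K$. This is what allows a linear solver to replace a kernel machine.

In the "one-sketch-for-all" setting of Li and Li (2021a), the data have been discarded. The database holds only
$$q(x)=\big(Q(w_1^Tx),\dots,Q(w_k^Tx)\big),\tag{2}$$
where $W=[w_1,\dots,w_k]$ has i.i.d. $\mathcal N(0,1)$ entries and $Q$ is a $b$-bit quantizer. Their QRP-RFF scheme takes sines and cosines of $\gamma q(x)$. The expected kernel differs from (1), visibly so when $b\le2$, and they regard this loss as inherent in the problem.

In the statistical sense, however, nothing is lost. The signs of $q(x)$ and $q(y)$ already determine $\rho$ as $k\to\infty$ (Charikar, 2002). Moreover, sine and cosine are only one way to decode. One could combine many coordinates, tailor the decoder to $W$, or use infinitely many features. This leads to our question:

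*How accurately can the Gaussian kernel be linearized from a stored QRP, if every feature map is allowed?*

We show that, for the Lloyd-Max (LM) quantizer, the least possible bias is of order
$$\min\left\{1,\ \frac{\gamma^2}{4^b\,(1+k/d)^2}\right\}.\tag{3}$$
The constants do not depend on $b,k,d$ or $\gamma$, and there are no logarithmic factors. The main contribution is the lower bound. The earlier bias analyses that we know of concern particular feature maps, applied to one projection or one block of projections at a time (see Section 2).

### 1.1 Practical significance

Suppose a practitioner inherits a QRP database and finds the QRP-RFF kernel too inaccurate. If $k=O(d)$, then by (3) no post-processing reduces the bias below a constant multiple of $\min\{1,\gamma^24^{-b}\}$. If $k\gg d$, the bias can be reduced, and an order-optimal method is to reconstruct the data first.

The result also separates two uses of the same sketch. Take sign random projections, $\gamma=1$, and a small target error $\varepsilon$. Similarity search evaluates one pair at a time and needs $O(\varepsilon^{-2})$ bits per sample. A feature map with the same accuracy needs $\Omega(d/\sqrt\varepsilon)$ bits.

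## 2 Backgrounds: Quantized Linear Sketches

Throughout, $d\ge10$ and $\gamma\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\varphi$ is the standard normal density.

**Quantizers.** An $m$-level quantizer, $m\ge 2$, has borders $-\infty=t_0<t_1<\dots<t_m=\infty$ and maps $(t_{j-1},t_j]$ to a level $\mu_j$. Its distortion is $D_Q=\mathbb E(z-Q(z))^2$ for $z\sim\mathcal N(0,1)$. We write $N_Q(\gamma)$ for the largest number of borders in a closed interval of length $1/\gamma$, so that $1\le N_Q(\gamma)<m$.

**LM quantization.** The LM quantizer with $m=2^b$ levels minimizes $D_Q$. We use its standard properties (Graf and Luschgy, 2000). Each level is the conditional mean of its cell, and each border is the midpoint of two adjacent levels. The quantizer is unique and hence symmetric, so $0$ is a border. Finally, $D_Q\le C/m^2$.

**Proposition 1.** *Every cell of the LM quantizer has width at least $1/(2m)$. Hence $N_Q(\gamma)\le1+2m/\gamma$.*

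*Proof.* If a bounded cell has width $w$, its level is within $w$ of an adjacent level. Reassigning the cell to that level adds at most $\varphi(0)w^3$ to the distortion. The remaining $m-1$ levels miss some open subinterval of $[-1,1]$ of length $2/m$. Put a new level at its midpoint, and assign to it all points within $1/(4m)$. This saves at least $\varphi(1)/(4m^3)$. Optimality gives $w^3\ge e^{-1/2}/(4m^3)>(2m)^{-3}$. ∎

**Earlier analyses.** Li and Li (2021a, Theorem 2) bound the bias of QRP-RFF from above in terms of the distortion of the features. Quantization *after* the non-linearity, for a known $\gamma$, is studied by Boufounos et al. (2017), Zhang et al. (2019), Li and Li (2021b) and Zhang et al. (2024). Bias can be avoided by leaving one vector of each pair unquantized (Schellekens and Jacques, 2020; Korakitis and Nakos, 2026), or made to vanish by decoding pairs (Li and Slawski, 2017). Neither route gives a single feature map on the stored codes.

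It is also known that $x$ cannot be *reconstructed* from such codes with error below order $d/(km)$ when $k\gg d$ (Goyal et al., 1998; Jacques et al., 2013). This follows by counting cells, and counting cannot settle our question. Indeed, for a known $\gamma$, quantized RFFs linearize the kernel to error $\varepsilon$ with $O(\varepsilon^{-2}\log(1/\varepsilon))$ bits in any dimension. A lower bound must use the shape of the cells of (2).

## 3 General Feature Maps from QRP

**Definition 1.** *A QRP feature map is a function $F(x)=\Phi(q(x))$ with values in a separable real Hilbert space $\mathcal H$. The map $\Phi$ may depend measurably on $W$, on the target kernel, and on an independent random seed shared by all samples. We call $F$ bounded if $\|F(x)\|\le2$ always. Its bias is*
$$\beta(F)=\sup_{x,y\in\mathbb S^{d-1}}\big|\mathbb E\langle F(x),F(y)\rangle-K(x^Ty)\big|.$$

Both usual forms of RFF are bounded. Some bound is needed when only the mean is measured, since otherwise a decoder could put enormous weight on very rare matrices $W$. We drop the bound in Section 4.4. Two schemes will serve as upper bounds.

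**QRP-RFF.** The scheme of Li and Li (2021a) is
$$F_Q(x)=k^{-1/2}\big(\sin(\gamma q_i(x)),\ \cos(\gamma q_i(x))\big)_{i\le k}.$$

**Reconstruction features.** The map $F_R$ is computed in two steps.

1. Let $\hat x$ be the first point with code $q(x)$ in a shared i.i.d. uniform sequence on the sphere. Thus $\hat x$ is uniform in the cell of $x$.
2. Output the exact, unit-norm feature vector of $\hat x$ for the kernel (1).

Using fresh RFFs in step 2 would give the same bias.

## 4 Analysis

### 4.1 An example when $b=1$

Suppose that $b=1$ and that $\Phi$ ignores $W$. The two codes consist of $k$ independent pairs of uniform signs with correlation $s=\frac2\pi\arcsin\rho$. By the Walsh expansion (O'Donnell, 2014, Chapter 2), the expected kernel is a polynomial in $s$ with non-negative coefficients. It is therefore convex on $[0,1]$.

The target kernel is not convex in $s$. For $\gamma=1$, its values at $s=\frac13,\frac23,1$ are about $0.6065$, $0.8746$ and $1$. Hence the bias exceeds $0.035$ for every $k$. For the linear kernel, the points $s=0,\frac12,1$ give a bias above $0.103$.

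This argument fails once $\Phi$ depends on $W$, because the bits are then no longer independent. The conclusion also fails when $k\gg d$.

### 4.2 Information loss of every feature map

**Definition 2.** *A kernel $K(\rho)=\sum_{j\ge0}\kappa_j\rho^j$ with $\kappa_j\ge0$ is $\gamma$-smooth if $K(1)=1$, $K'(1)=\gamma^2$ and $K''(1)\le\gamma^4$.*

The Gaussian kernel (1) is $\gamma$-smooth. So is $\rho^j$ with $\gamma=\sqrt j$, which includes the linear kernel.

**Theorem 1. (Bias Floor)** *Let $K$ be $\gamma$-smooth, let $Q$ be any $m$-level quantizer, and let $k\ge1$. Every bounded QRP feature map satisfies*
$$\beta(F)\ \ge\ c\,\min\left\{\frac1{N_Q(\gamma)},\ \frac{\gamma}{m(1+k/d)}\right\}^2 .$$

In particular, $\beta(F)\ge c/m^2$ whenever $k\le d$, wherever the borders are placed.

The proof is in Appendix A, and its idea is as follows. If the bias is small, then $F$ is very close to a smooth function $G$. We modify $\nabla G$ into a field $V$ that is tangent to all cell boundaries. Since $F$ is constant on cells, it is orthogonal to $\operatorname{div}V$. On the other hand, $G$ is strongly correlated with $\operatorname{div}V$, because $V$ retains most of $\nabla G$. These facts are incompatible if $\operatorname{div}V$ is small. The main difficulty is to bound $\operatorname{div}V$ without losing factors of $d$.

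**Remark 1.** The proof does not need the projections to share a quantizer. Each may have its own random quantizer, independent of $W$, provided that the bounds on $m$ and $N_Q(\gamma)$ are uniform. Thus a dither shared by all samples does not remove the floor.

### 4.3 Matching upper bounds

From now on in Section 4, $K$ is the Gaussian kernel and $Q$ is the LM quantizer.

**Proposition 2.** *For every $k$, $\beta(F_Q)\le6\gamma^2D_Q$.*

*Proof.* Let $z,z'$ be standard normal with correlation $\rho$, and put $e=Q(z)-z$ and $e'=Q(z')-z'$. Expand $\cos\gamma(z-z'+e-e')$ around $z-z'$. The leading term has mean $K(\rho)$. The second-order remainder has mean absolute value at most $\frac{\gamma^2}2\mathbb E(e-e')^2\le2\gamma^2D_Q$.

By exchangeability, the first-order term has mean $-2\gamma\,\mathbb E[\psi(z)e]$, where
$$\psi(z)=\mathbb E[\sin\gamma(z-z')\mid z]=e^{-\gamma^2(1-\rho^2)/2}\sin(\gamma(1-\rho)z).$$
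The function $\psi$ is $2\gamma$-Lipschitz. Also $\mathbb E[\psi(Q(z))e]=0$, since the levels are conditional means. Thus $|\mathbb E[\psi(z)e]|\le2\gamma D_Q$. ∎

**Proposition 3.** *Let $k\ge Cd$ and $\delta=d/(km)$. Then $\beta(F_R)\le C\gamma^2\delta^2$, and for all $x,y$,*
$$\mathbb E\big|\langle F_R(x),F_R(y)\rangle-K(x^Ty)\big|\le C\big(\gamma^2\delta^2+\gamma\delta/\sqrt d\big).$$

The proof, in Appendix B, adapts known arguments for consistent reconstruction (Powell and Whitehouse, 2016; Lybrand et al., 2021) to LM cells.

**Theorem 2. (Optimal Bias)** *For all $b\ge1$ and $k\ge1$,*
$$c\min\left\{1,\frac{\gamma^2}{4^b(1+k/d)^2}\right\}\ \le\ \inf_{F\text{ bounded}}\beta(F)\ \le\ C\min\left\{1,\frac{\gamma^2}{4^b(1+k/d)^2}\right\}.$$

*Proof.* Proposition 1 gives $1/N_Q(\gamma)\ge\frac13\min\{1,\gamma/m\}$, so the lower bound follows from Theorem 1. For the upper bound, use $F_R$ when Proposition 3 applies and $F_Q$ otherwise. The zero map has bias $1$. ∎

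### 4.4 Approximation error

Let $k^*(\varepsilon)$ be the least $k$ for which some QRP feature map, *not necessarily bounded*, satisfies
$$\sup_{x,y}\ \mathbb E\big|\langle F(x),F(y)\rangle-K(x^Ty)\big|\le\varepsilon.\tag{4}$$

**Theorem 3. (Estimation versus Linearization)**

*(i) If $\varepsilon\ge C\gamma^24^{-b}$, then $k^*(\varepsilon)\le\lceil4/\varepsilon^2\rceil$.*

*(ii) If $\varepsilon\le c\min\{1,\gamma^24^{-b}\}$, then $k^*(\varepsilon)\ge c\,\gamma d/(2^b\sqrt\varepsilon)$. This is tight up to a constant when $d\ge1/\varepsilon$.*

*(iii) For every $\varepsilon>0$, a function of the pair $(q(x),q(y))$ estimates $K$ with mean absolute error at most $\varepsilon$ from $\lceil3\gamma^2/\varepsilon^2\rceil$ projections.*

*Proof.* (i) QRP-RFF has bias at most $\varepsilon/2$ and standard deviation at most $k^{-1/2}$.

(ii) Taking $y=x$ in (4) gives $\mathbb P(\|F(x)\|>2)\le\varepsilon/3$. Replace $F(x)$ by $0$ on this event. The result is a bounded QRP feature map with bias at most $2\varepsilon$. Theorem 2 then gives $k+d\ge c'\gamma d/(2^b\sqrt\varepsilon)$ for an absolute $c'>0$. The right side is at least $2d$ if $c$ is small, which proves the lower bound. Tightness follows from Proposition 3.

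(iii) Estimate the angle $\theta=\arccos\rho$ by $\pi$ times the fraction of sign disagreements. This estimator is unbiased, with standard deviation at most $\pi/(2\sqrt k)$. The map $\theta\mapsto K(\cos\theta)$ is $\gamma$-Lipschitz. ∎

Thus the number of projections needed for linearization jumps from dimension-free to linear in $d$ when $\varepsilon$ falls below the order $\gamma^24^{-b}$. Pairwise estimation has no such jump.

## 5 Discussions and Conclusions

We have determined, up to constants, how well the Gaussian kernel can be linearized from LM-quantized projections. The loss observed by Li and Li (2021a) is unavoidable for $k=O(d)$. Its cause is the requirement that each sample receive its own feature vector, since pairs of codes retain the kernel value.

The results have some limits. The error is a supremum over all pairs, including close ones, and a floor on kernel error need not imply a floor on test error. The constant in Theorem 1 is small and has not been optimized. We make no claim that $F_R$ is computationally efficient. Encoders that use fresh randomness for each sample, or that shape noise across projections, are outside the model (2). Finally, Theorems 1 and 2 show that LM is order-optimal among all $m$-level quantizers when $\gamma\le C(1+k/d)$. We leave the best quantizer for larger $\gamma$ open.

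## A Proof of Theorem 1

### A.1 Notation and standard facts

Put $n=d-1$. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ are those of the sphere. We write $|\cdot|$ for Euclidean and Frobenius norms. The expectation $\mathbb E$ is over $W$, the seed and a uniform point $x$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. Operations on $\mathcal H$-valued functions act coordinatewise, and squared norms and inner products are summed over coordinates. For fixed $W$ and seed, $F$ takes finitely many values, so its range is finite-dimensional.

We use the following facts.

**(F1)** (Yano, 1970) A smooth tangent field $V$ satisfies
$$\int(\operatorname{div}V)^2=\int\Big[\operatorname{tr}\big((\nabla V)^2\big)+(d-2)|V|^2\Big].$$
This extends to Lipschitz fields by approximation in $H^1$. Taking $V=\nabla G$ gives $\int(|\nabla^2G|^2+|\nabla G|^2)\le\int|\Delta G|^2$.

**(F2)** (Bakry et al., 2014, Section 4.7) For bounded $f$ and $t>0$, we have $2t|\nabla e^{t\Delta}f|^2\le e^{t\Delta}(f^2)$.

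**(F3)** (Halko et al., 2011, Section 10 and Appendix A) An $\ell\times n$ standard Gaussian matrix $\Gamma$ with $2\le\ell\le n-2$ satisfies
$$\mathbb E(\Gamma\Gamma^T)^{-1}=\frac{I}{n-\ell-1},\qquad \mathbb E\,\sigma_{\min}(\Gamma)^{-1}\le\frac{e\sqrt n}{n-\ell}.$$

**(F4)** For independent standard Gaussian vectors $g_i\in\mathbb R^n$ and fixed $\omega_i\ge0$,
$$\mathbb E\Big\|\sum\omega_ig_ig_i^T\Big\|_{op}\le C\Big(\sum\omega_i+n\max\omega_i\Big).$$
This follows from Halko et al. (2011, Proposition 10.1) and the Gaussian Poincaré inequality.

### A.2 The test field

Let $N=N_Q(\gamma)$ and $\tau=\min\{1/N,\ \gamma d/(m(k+d))\}$. A feature map may ignore projections, so we may increase $k$ to $\lceil\gamma d/(m\tau)\rceil$. After this change, $k\ge d$, and $\delta=d/(km)$ satisfies
$$\tau/2\le\gamma\delta\le1/N\le1.\tag{5}$$
It suffices to prove $\beta(F)\ge c\gamma^2\delta^2$.

Fix $\eta\in(0,1]$ and $\zeta>0$. No constant below depends on them. Let $s(z)$ be the distance from $z$ to the nearest finite border, and set
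$$r=\eta\delta,\qquad\alpha=r^2/d,\qquad a(z)=\frac{\alpha}{s(z)^2+\zeta^2}.$$
The function $a$ is Lipschitz and has $2(m-1)$ monotone pieces. Almost everywhere,
$$|a'|\le2a^{3/2}/\sqrt\alpha.\tag{6}$$

At a point $x$, let $z_i=w_i^Tx$, $v_i=\nabla z_i=w_i-z_ix$, $a_i=a(z_i)$ and $a_i'=a'(z_i)$. On the tangent space $x^\perp$, define
$$A=\Big(I+\sum_ia_iv_iv_i^T\Big)^{-1}.$$
Up to regularization, the sum is the Hessian of a logarithmic barrier for the cell. We have $0\prec A\preceq I$, and every tangent vector $p$ satisfies
$$|Ap|^2+\sum_ia_i\langle v_i,Ap\rangle^2=\langle p,Ap\rangle\le|p|^2.\tag{7}$$

For fixed $x$, the $z_i$ are standard normal, the $v_i$ are standard Gaussian in $x^\perp$, and all of them are independent. Also $\mathbb P(s(z_i)\le t)\le mt$. Let $\mathcal I$ be the set of the $\ell=\lfloor n/2\rfloor$ indices with the smallest $s(z_i)$. It depends only on $z=(z_i)$. Note that $\ell+1\ge d/2\ge5$ and $n-\ell-1\ge d/4$.

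In the next three lemmas, $G$ is a smooth function with finite-dimensional range in $\mathcal H$. It may depend arbitrarily on $W$ and the seed. We put
$$u=\nabla G,\qquad V=Au,$$
and we assume $|u|\le U$ everywhere, for a deterministic $U$.

**Lemma 1.** *$\mathbb E\langle F,\operatorname{div}V\rangle\to0$ as $\zeta\to0$.*

*Proof.* On the wall $\{z_i=t_j\}$ we have $a_i=\alpha/\zeta^2$, so (7) gives $|\langle v_i,V\rangle|\le U\zeta/\sqrt\alpha$. The wall has unit normal $v_i/|v_i|$, and $F$ jumps across it by at most $4$. By the coarea formula, the integral of $1/|v_i|$ over the wall, divided by the area of the sphere, is the density of $z_i$ at $t_j$ given $w_i$. Its mean is $\varphi(t_j)\le1$. The divergence theorem on each cell therefore gives
$$|\mathbb E\langle F,\operatorname{div}V\rangle|\le4kmU\zeta/\sqrt\alpha.\qquad∎$$

**Lemma 2.** *$\|\operatorname{div}V\|_2\le C\|\Delta G\|_2+CU\sqrt d/r$.*

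*Proof.* **Step 1: a pointwise bound.** Consider one coordinate of $G$, with Hessian $H$. Define
$$S=\sum_ia_i'\langle v_i,V\rangle v_iv_i^T,\qquad g=A\sum_ia_iz_iv_i,\qquad Z=\sum_i|a_i'z_i|\,|Av_i|^2,$$
$$J=\min_{p\perp x}\Big\{|p|^2+\sum_ia_i(\langle v_i,p\rangle-z_i)^2\Big\}.$$
The minimum is attained at $p=g$. Hence $|g|^2\le J$ and $\sqrt{a_i}\,|\langle v_i,g\rangle-z_i|\le\sqrt J$. The quantities $J$ and $Z$ do not depend on $G$.

Differentiate the identity $V+\sum a_i\langle v_i,V\rangle v_i=u$, using $\nabla_\xi v_i=-z_i\xi$. This gives
$$\nabla V=AB+gV^T,\qquad B=H-S+\langle g,u\rangle I.$$
Since $B$ is symmetric,
$$\operatorname{tr}\big((\nabla V)^2\big)=|A^{1/2}BA^{1/2}|^2+2\langle AV,Bg\rangle+\langle V,g\rangle^2.\tag{8}$$

Let $\Xi$ be the matrix with columns $\sqrt{a_i}A^{1/2}v_i$. Then $\Xi\Xi^T=I-A\preceq I$, and
$$A^{1/2}SA^{1/2}=\Xi\operatorname{diag}\big(a_i'\langle v_i,V\rangle/a_i\big)\Xi^T.$$
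By (6) and (7),
$$|A^{1/2}SA^{1/2}|^2\le\sum_i(a_i'/a_i)^2\langle v_i,V\rangle^2\le4|u|^2/\alpha.$$
This estimate is the strong self-concordance of the logarithmic barrier (Laddha et al., 2020, Lemma 5.1).

Next, write $\langle v_i,g\rangle=(\langle v_i,g\rangle-z_i)+z_i$ in
$$\langle AV,Sg\rangle=\sum_ia_i'\langle v_i,V\rangle\langle v_i,AV\rangle\langle v_i,g\rangle.$$
By (6), (7) and Cauchy-Schwarz, the first part is at most $2\sqrt{J/\alpha}\,|u|^2$ in absolute value. The second is at most $Z|u|^2$, because $|\langle v_i,V\rangle|$ and $|\langle v_i,AV\rangle|$ are both at most $|Av_i||u|$.

The other terms of (8) are bounded using $|AV|\le|V|\le|u|$ and $|g|^2\le J$. Altogether,
$$\operatorname{tr}\big((\nabla V)^2\big)+(d-2)|V|^2\le C|H|^2+C|u|^2\big(1/\alpha+dJ+Z+d\big).$$
Here $1/\alpha=d/r^2\ge d$. After summing over coordinates and applying (F1), it remains to show that $\mathbb EZ\le d/r^2$ and $\mathbb EJ\le C/r^2$. Fix $x$.

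**Step 2: the mean of $Z$.** Let $A_i$ be defined as $A$ but without the $i$-th summand. Put $y_i=\langle v_i,A_iv_i\rangle$, which is independent of $z_i$. The Sherman-Morrison formula gives $|Av_i|^2\le y_i/(1+a_iy_i)^2$.

For fixed $y\geq 0$, the function $a'y/(1+ay)^2$ is the derivative of $ay/(1+ay)$. The latter takes values in $[0,1]$ and has total variation at most $2m$. Since $|z|\varphi(z)\le1/4$, we get $\mathbb EZ\le km\le d/r^2$.

**Step 3: the mean of $J$.** Let $s_*$ be the $(\ell+1)$-th smallest of the $s(z_i)$. Then
$$\mathbb P(s_*\le t\delta)\le\binom k{\ell+1}(mt\delta)^{\ell+1}\le(2et)^{\ell+1}.$$
Since $\ell+1\ge5$, this implies $\mathbb Es_*^{-4}\le C\delta^{-4}$.

In the definition of $J$, take $p$ to be the shortest vector with $\langle v_i,p\rangle=z_i$ for all $i\in\mathcal I$. By (F3), $\mathbb E[|p|^2\mid z]\le4|z|^2/d$. For $i\notin\mathcal I$, we have $a_i\le\alpha/s_*^2$, and $v_i$ is independent of $p$ given $z$. Therefore
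$$\mathbb E[J\mid z]\le\frac{4|z|^2}d\Big(1+\frac{k\alpha}{s_*^2}\Big)+\frac{\alpha|z|^2}{s_*^2}.$$
Now apply Cauchy-Schwarz, with $\mathbb E|z|^4\le3k^2$ and $\alpha/\delta^2\le1/d$. We obtain $\mathbb EJ\le C(k/d)^2\le C/r^2$. ∎

**Lemma 3.** *$\displaystyle\mathbb E\langle u,u-V\rangle\le C\eta^{1/4}U^2+\frac{\|\Delta G\|_2^2}{32n\gamma^2}$.*

*Proof.* The difficulty is that $u$ depends on $W$, so it might point along the directions that $A$ suppresses. We show that these directions change too quickly for a smooth field to follow them.

Let $R=I-A$, and define
$$\bar a(z)=\tfrac1d\min\{1,r^2/s(z)^2\},\qquad Y=\sum_i\bar a(z_i)v_iv_i^T.$$
Extend $R$ and $Y$ to $\mathbb R^d$ by zero in the direction $x$. With $\psi(t)=\min\{1,r^2/t^2\}$, we have
$$\bar a(z)\le\frac1d\sum_{j=1}^{m-1}\psi(z-t_j),\qquad\int\psi=4r,\qquad\int\bar a\le\frac{4\eta}k.\tag{9}$$

**Step 1: comparing $R$ with $Y$.** Fix $x$. Put $T=\eta^{-1/4}$ and $\mathcal I_0=\{i:s(z_i)<r\}$. Let $\sigma$ be the least singular value of the $\ell\times n$ matrix with rows $v_i$, $i\in\mathcal I$. Call $x$ *good* for $W$ if
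$$|\mathcal I_0|\le\ell,\qquad\sqrt d/\sigma\le T,\qquad\|Y\|_{op}\le T.$$
We have $\mathbb E|\mathcal I_0|\le\eta d$. By (F3), (F4) and (9), the means of $\sqrt d/\sigma$ and $\|Y\|_{op}$ are at most $C$. By Markov's inequality, $x$ fails to be good with probability at most $2\eta+C/T$.

Suppose $x$ is good, so that $\mathcal I_0\subseteq\mathcal I$. Let $\Pi$ be the projection onto the span of $\{v_i:i\in\mathcal I_0\}$. For any tangent vector $\xi$,
$$|\Pi\xi|^2\le\sigma^{-2}\sum_{i\in\mathcal I_0}\langle v_i,\xi\rangle^2\le T^2\langle\xi,Y\xi\rangle.$$
We also have
$$\langle\xi,R\xi\rangle=\min_{p\perp x}\Big\{|\xi-p|^2+\sum_ia_i\langle v_i,p\rangle^2\Big\}.$$
Choose $p=\xi-\Pi\xi$, and use $a_i\le\bar a(z_i)$ for $i\notin\mathcal I_0$. This gives
$$\langle\xi,R\xi\rangle\le|\Pi\xi|^2+\langle p,Yp\rangle\le(1+2T)|\Pi\xi|^2+2\langle\xi,Y\xi\rangle.$$
Hence, at every point,
$$R\preceq5T^3Y+\mathbf 1\{x\text{ is not good}\}\,I.\tag{10}$$

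**Step 2: averaging $Y$ over nearby points.** Let $\theta=1/(8\gamma)$ and $x'=x\cos\theta+\xi\sin\theta$, where $\xi$ is now a uniform unit vector in $x^\perp$. We claim that
$$\mathbb E\sup_{p\perp x,\ |p|=1}\ \mathbb E_\xi\langle p,Y(x')p\rangle\le C\eta.\tag{11}$$

Write $z_i'=w_i^Tx'=z_i\cos\theta+\langle v_i,\xi\rangle\sin\theta$ and $c_i=\mathbb E_\xi\,\bar a(z_i')$. For $p\perp x$ we have $\langle v_i(x'),p\rangle=\langle v_i,p\rangle-z_i'\langle x',p\rangle$. So the supremum in (11) is at most
$$2\Big\|\sum_ic_iv_iv_i^T\Big\|_{op}+2\,\mathbb E_\xi\sum_i\bar a(z_i')z_i'^2.$$
By (9), the second term has mean at most $C\eta$.

For the first term, note that $c_i$ depends only on $(z_i,|v_i|)$. Integrating over $z_i$ and using (9) gives $\mathbb E[c_i\mid v_i]\le2\eta/k$. Bounding the norm by the trace, the indices with $|v_i|^2>4d$ contribute at most $2\eta\,\mathbb E[|v_1|^2;|v_1|^2>4d]\le C\eta$ in expectation.

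For the other indices, let $f_i$ be the density of $z_i'$ given $x$ and $w_i$. It is unimodal, with maximum at most $\sqrt d/(|v_i|\sin\theta)$. Partition the line into intervals of length $1/\gamma$, starting from the mode. For any shift $t$, each interval contains at most $N$ of the points $t_j+t$. Hence
$$\sum_jf_i(t_j+t)\le N(2\max f_i+\gamma).$$
Together with (9) and (5), this gives
$$\omega_i:=c_i|v_i|^2\,\mathbf 1\{|v_i|^2\le4d\}\le CrN\gamma\le C\eta.$$
Moreover, $\mathbb E\sum\omega_i\le2\eta n$.

The directions $v_i/|v_i|$ are uniform and independent of the weights $\omega_i$. Multiplying them by independent $\chi_n$ variables produces standard Gaussian vectors $g_i$. By Jensen's inequality and (F4),
$$\mathbb E\Big\|\sum_i\omega_i\frac{v_iv_i^T}{|v_i|^2}\Big\|_{op}\le\frac1n\,\mathbb E\Big\|\sum_i\omega_ig_ig_i^T\Big\|_{op}\le C\eta.$$
This proves (11).

**Step 3: moving the field.** The point $x'$ is uniform and $0\preceq R\preceq I$. Therefore
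$$\mathbb E\langle u,Ru\rangle\le2\,\mathbb E\langle u(x),R(x')u(x)\rangle+2\,\mathbb E|u(x')-u(x)|^2.$$
By (10) and (11), the first term is at most $CU^2(T^3\eta+\eta+1/T)\le C\eta^{1/4}U^2$.

Viewed as an $\mathbb R^d$-valued function, $u$ has derivative $H\xi-\langle u,\xi\rangle x$ in the direction $\xi$. Motion along great circles preserves the law of $(x,\xi)$. So Cauchy-Schwarz along the arc and (F1) give
$$\mathbb E|u(x')-u(x)|^2\le\frac{\theta^2}n\,\mathbb E(|H|^2+|u|^2)\le\frac{\|\Delta G\|_2^2}{64n\gamma^2}.\qquad∎$$

### A.3 Small bias forces smoothness

Write $\beta=\beta(F)$ and $L=-\Delta/n$. On spherical harmonics of degree $j$, the operator $L$ has eigenvalue $\lambda_j=j(j+d-2)/n$. Let $\nu$ be the measure that puts mass $\|F_j\|_2^2$ at $\lambda_j$, where $F_j$ is the degree-$j$ component of $F$.

Expand $K=\sum_jK_jP_j$ in Gegenbauer polynomials normalized by $P_j(1)=1$. Every monomial has non-negative coefficients in this basis, so $K_j\ge0$. Let $\nu_0$ put mass $K_j$ at $\lambda_j$. The Gegenbauer differential equation gives $\lambda_j=P_j'(1)$ and $\lambda_j^2=P_j'(1)+\frac{d+1}{d-1}P_j''(1)$. Hence
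$$\int d\nu_0=1,\qquad\int\lambda\,d\nu_0=\gamma^2,\qquad\int\lambda^2d\nu_0\le3\gamma^4.$$

Now average the bias over pairs $(x,y)$, with $x$ uniform and $y$ drawn from the heat kernel of $e^{-tL}$ at $x$. This yields
$$\Big|\int e^{-t\lambda}\,d(\nu-\nu_0)\Big|\le\beta\qquad\text{for all }t\ge0.\tag{12}$$
It follows that, for all $t>0$,
$$\int(1-e^{-t\lambda})^2d\nu\le4\beta+3\gamma^4t^2,\qquad\nu(\lambda>t)\le C(\beta+\gamma^4/t^2).\tag{13}$$
The second bound is obtained by applying the first at time $1/t$.

Let $0<\eta\le\kappa\le1/100$ be absolute constants, to be chosen below. Suppose, for a contradiction, that
$$\beta\le\eta^2\gamma^2r^2=\eta^4\gamma^2\delta^2.\tag{14}$$
Put $h=\kappa/\gamma^2$ and $G=e^{-hL}F$. By (5), we have $\gamma r\le\eta$, $\beta\le\eta^4$ and $r^2\le h$. By (F2) and the boundedness of $F$, we may take $U^2=2n\gamma^2/\kappa$.

We have $\|u\|_2^2=n\int\lambda e^{-2h\lambda}d\nu$. For $t\ge0$,
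$$t-\tfrac52t^2\le e^{-2t}-e^{-3t}\le te^{-2t}\le\tfrac12(1-e^{-2t})\le t.$$
Apply these with $t=h\lambda$, using (12) to pass from $\nu$ to $\nu_0$ in the second and fourth expressions. We obtain
$$0.9\,n\gamma^2\le\|u\|_2^2\le2n\gamma^2.\tag{15}$$
Similarly, $te^{-t}\le1-e^{-t}$ and (13) give
$$\|\Delta G\|_2^2\le n^2(3\gamma^4+4\beta/h^2)\le4n^2\gamma^4.\tag{16}$$

Let $\tilde F$ be the sum of the components $F_j$ with $\lambda_j\le r^{-2}$. By (13) and (14),
$$\|F-\tilde F\|_2\le C\eta\gamma r.\tag{17}$$

Finally, we compare $\tilde F$ with $G$. The quantity $\|\nabla(\tilde F-G)\|_2^2/n$ is the $\nu$-integral of a function equal to $\lambda(1-e^{-h\lambda})^2$ for $\lambda\le r^{-2}$, and to $\lambda e^{-2h\lambda}$ for $\lambda>r^{-2}$. This function is at most $\chi(\lambda)=\min\{h^2\lambda^3,\lambda,r^{-2}\}$. By (13),
$$\int\chi\,d\nu=\int_0^\infty\chi'(t)\,\nu(\lambda>t)\,dt\le C(\beta/r^2+\gamma^4h).$$
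Therefore
$$\|\nabla(\tilde F-G)\|_2^2\le C\kappa n\gamma^2.\tag{18}$$

### A.4 Conclusion of the proof

Lemma 3, (15) and (16) give
$$\mathbb E\langle u,V\rangle\ge n\gamma^2\big(0.9-\tfrac18-C\eta^{1/4}/\kappa\big).$$
On the other hand, integration by parts gives
$$\mathbb E\langle u,V\rangle=\mathbb E\langle\nabla(G-\tilde F),V\rangle+\mathbb E\langle F-\tilde F,\operatorname{div}V\rangle-\mathbb E\langle F,\operatorname{div}V\rangle.$$

By (15) and (18), the first term is at most $C\sqrt\kappa\,n\gamma^2$. By Lemma 2, (16) and (17), the second is at most
$$C\eta\gamma r\Big(n\gamma^2+\frac{n\gamma}{r\sqrt\kappa}\Big)\le\frac{C\eta}{\sqrt\kappa}\,n\gamma^2.$$
By Lemma 1, the third vanishes as $\zeta\to0$. We conclude that
$$0.775\le C\big(\sqrt\kappa+\eta^{1/4}/\kappa\big).$$
This is false if we first choose $\kappa$ small and then $\eta$ small. Thus (14) fails, and $\beta>\eta^4\gamma^2\delta^2\ge\eta^4\tau^2/4$. ∎

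## B Proof of Proposition 3

By rotation invariance, $\sigma^2=\mathbb E\|\hat x-x\|^2$ does not depend on $x$. We first show that $\sigma^2\le C\delta^2$. Let $z_i$ and $v_i$ be as in Appendix A.

**Step 1: projections close to a border.** For $0<s\le1/m$, call the index $i$ *$s$-tight* if $z_i\in(t,t+s]$ for some border $t\ge0$.

The borders cut $(0,1]$ into pieces of lengths $l_j$, each starting at a non-negative border. These satisfy $\varphi(1)\sum l_j^3/12\le D_Q\le C/m^2$. Hence, for a suitable absolute $C_0\ge1$, the pieces of length at most $C_0/m$ have total length at least $1/2$. In each such piece, at least a fraction $sm/C_0$ of the points lie within $s$ of the left end. So each index is $s$-tight with probability at least $cms$.

**Step 2: the size of the cell.** Let $\Omega_s$ be the event that, for every unit $\xi\perp x$, some $s$-tight $i$ has $\langle v_i,\xi\rangle\le-1$.

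These half-spaces have Gaussian measure above $0.15$ and VC dimension at most $d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $M\ge Cd$ independent Gaussian points meet all of them with probability at least $1-e^{-cM}$. The $v_i$ are independent of the $z_i$. Adding a Chernoff bound for the number of tight indices, we get
$$\mathbb P(\Omega_s^c)\le2e^{-ckms}\qquad\text{for }C\delta\le s\le1/m.\tag{19}$$

Suppose $\Omega_s$ holds, and let $x\cos\phi+\xi\sin\phi$, with $\phi\in[0,\pi]$, have the same code as $x$. For the tight index given by $\Omega_s$,
$$0\le t<z_i\cos\phi-\sin\phi.$$
Thus $\cos\phi>0$ and $\sin\phi<s$. In particular $\|\hat x-x\|\le2s$. Integrating (19) gives
$$\mathbb E\min\{\|\hat x-x\|,2/m\}^2\le C\delta^2.$$

**Step 3: the tail.** Let $\mathcal B=\{\|\hat x-x\|>2/m\}$. Take $x$ uniform, so that $(x,\hat x)$ is exchangeable given $W$. Put $e(x)=W^Tx-q(x)$. Since $W^T(\hat x-x)=e(\hat x)-e(x)$,
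$$\mathbb E\big[\|\hat x-x\|^2;\mathcal B\big]\le4\sum_i\mathbb E\big[e_i(x)^2/\lambda_{\min}(WW^T);\mathcal B\big].$$

In the $i$-th term, delete the column $w_i$. This can only decrease $\lambda_{\min}$, and $\mathcal B$ implies that $\Omega_{1/m}$ fails for the remaining columns. Given $x$, those columns are independent of $e_i(x)$, and $\mathbb Ee_i(x)^2=D_Q$.

The inverse of the remaining Wishart matrix has diagonal entries distributed as $1/\chi^2_{k-d}$. Its trace therefore has $L^2$ norm at most $d/(k-d-4)\le1$. By Cauchy-Schwarz and (19), the sum is at most $CkD_Qe^{-ck}\le C/(km)^2$. This proves $\sigma^2\le C\delta^2$.

**Step 4: the kernel.** The function $f(v)=e^{-\gamma^2\|v\|^2/2}$ satisfies $\|\nabla f\|\le\gamma$ and $\|\nabla^2f\|_{op}\le\gamma^2$. Expand $f(\hat x-\hat y)$ to first order around $x-y$. The remainder has mean absolute value at most $2\gamma^2\sigma^2$.

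For the linear term, write
$$\hat x-x=-\tfrac12\|\hat x-x\|^2\,x+p_x,\qquad p_x\perp x,$$
and similarly for $y$. The two radial parts together contribute at most $\gamma\sigma^2$ in mean absolute value. The law of $p_x$ is invariant under orthogonal maps of $x^\perp$, and $\mathbb E\|p_x\|^2\le\sigma^2$. So each tangential part contributes zero to the mean, and at most $\gamma\sigma/\sqrt{d-1}$ to the mean absolute error. Both claims follow. ∎
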